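# Spectral Stability Threshold of Non-Hermitian Complex-Valued Multistate Neural Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract—** Asynchronous dynamics of the $K$-state complex-signum network is studied for weight matrices that need not be Hermitian and whose diagonal entries have positive real parts. Let $\lambda_1\ge\dots\ge\lambda_N$ be the spectrum of the asymmetry of the weights, normalized by these real parts. Put $S=\sum_{j\le N/2}(\lambda_j-\lambda_{N+1-j})/j$ and $\rho=\max_j|\lambda_j|$. A strictly decreasing energy function is constructed whenever $S+25\rho<\pi/\kappa$, where $\kappa$ is an explicit function of $K$. Conversely, every spectrum with $S-(15+4\ln K)\rho>\pi/\kappa$ belongs to a network without any fixed point. The worst-case stability threshold is thus determined for each spectrum, with the exact constant, up to an error of order $\rho$ for fixed $K$. The number of state changes is also bounded.

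## I. INTRODUCTION

An attractor network can serve as a memory only if its recall process terminates. For two-state neurons, symmetric weights guarantee this [1]. Jankowski, Lozowski, and Zurada [2] extended the model to neurons whose states are the $K$th roots of unity, which suits gray-scale patterns. Their main theorem states that every asynchronous change of state lowers a quadratic energy if the weight matrix is Hermitian with a nonnegative diagonal.

One line of later work concerns the diagonal. Zhou and Zurada [3] showed that the theorem can fail when diagonal entries vanish, and they admitted certain complex diagonal entries. Castro and Valle [4] restored the zero-diagonal case by letting a neuron keep its state on sector boundaries, and they treated many hypercomplex models. These results retain exactly conjugate couplings between distinct neurons.

A second line relaxes the symmetry itself, as in [5] for binary networks and [6] for complex-valued ones. Estimating the energy change weight by weight leads to the row-sum condition

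$$\operatorname{Re}w_{jj}\,\sin\frac\pi K>|\operatorname{Im}w_{jj}|\cos\frac\pi K+\frac12\sum_{l\ne j}|w_{jl}-\bar w_{lj}|\qquad\text{for all }j.\tag{1}$$

Row sums also control the approximate potentials recently constructed for asymmetric network games [7]. Such conditions are easy to check. However, they allow for all asymmetries acting against a neuron at every step, which a trajectory generally cannot sustain.

A finer measure is suggested by operator theory. Harmonically weighted sums of eigenvalues govern triangular truncation, as shown by Matsaev [8] and by Gohberg and Krein [9]. Truncation describes one ordered pass through the coordinates, and it was used in this way for linear relaxation methods in [10]. An asynchronous network, however, may revisit its neurons in any order and at very different rates.

The aim of this paper is to show that a harmonically weighted sum controls all asynchronous trajectories, and to find the exact constant for every resolution factor $K\ge2$. The activation function is that of [2]. With $z=e^{2\pi i/K}$, it is built from

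$$\operatorname{CSIGN}(u)=z^l\quad\text{for}\quad 2\pi l/K\le\arg u<2\pi(l+1)/K .$$

## II. COMPLEX-VALUED NEURAL NETWORK

The network has $N$ neurons, a state $s\in\{1,z,\dots,z^{K-1}\}^N$, and a complex weight matrix $W$. An asynchronous update selects one neuron $j$ and sets

$$s_j'=\operatorname{CSIGN}(h_je^{i\pi/K}),\qquad h=Ws.\tag{2}$$

We use only the fact that $s'_j$ maximizes $\operatorname{Re}(\bar a h_j)$ over the $K$ available values $a$. The treatment of ties and of $h_j=0$ is therefore immaterial. The distance between adjacent values is denoted by $\delta=2\sin(\pi/K)$.

The network is called *stable* if every sequence of updates contains finitely many state changes. It then reaches a fixed point under any schedule that selects each neuron infinitely often.

Split the weights into Hermitian and skew-Hermitian parts:

$$H=\tfrac12(W+W^*),\qquad A=\tfrac12(W-W^*).$$

The numbers $d_j=\operatorname{Re}w_{jj}$ are the *self-couplings*, and $D=\operatorname{diag}(d_j)$. The energy of [2] is $E_0(s)=-\frac12s^*Hs$.

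For any change $\Delta=s'-s$ of a single neuron, define its *gain* as $g=\operatorname{Re}\Delta^*Ws$. Expanding $E_0(s+\Delta)$ gives

$$g=E_0(s)-E_0(s')+\operatorname{Re}\Delta^*As-\tfrac12\Delta^*D\Delta.\tag{3}$$

Every update has $g\ge0$. A state that admits a change with $g>0$ is not a fixed point.

For positive self-couplings, define the Hermitian *asymmetry matrix*

$$B=-iD^{-1/2}AD^{-1/2}.$$

Let $\lambda_1\ge\dots\ge\lambda_N$ be its eigenvalues, and put

$$S=\sum_{1\le j\le N/2}\frac{\lambda_j-\lambda_{N+1-j}}{j},\qquad \rho=\max_j|\lambda_j|.\tag{4}$$

The resolution factor enters through

$$\kappa=\max_{1\le k\le K/2}\frac{\sin^2(\pi k/K)}{k\sin^2(\pi/K)},\tag{5}$$

where $k$ is an integer. Unmarked norms are Euclidean for vectors and spectral for matrices.

## III. NETWORK STABILITY

When $A\ne0$, an update may raise $E_0$, so a correction is needed. A *walk* is a sequence of states $s^0,\dots,s^T$ with nonzero steps $\Delta^t=s^{t+1}-s^t$. It need not obey (2). It is *closed* if $s^T=s^0$, and *asynchronous* if each step changes one neuron. Its *work* and *cost* are

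$$\Omega=\sum_t\operatorname{Re}(\Delta^t)^*As^t,\qquad Q=\sum_t(\Delta^t)^*D\Delta^t.$$

Following the available-storage construction of Willems [11], set

$$\gamma=\frac\kappa\pi(S+25\rho),\qquad V(s)=\sup\Big(\Omega-\frac\gamma2Q\Big),\qquad E=E_0+V.\tag{6}$$

The supremum runs over the asynchronous walks starting at $s$, including the empty one. The main difficulty is to prove that it is finite.

**Theorem 1:** Let $W$ have positive self-couplings and suppose that $\gamma<1$. Then $E$ is finite, and every update of a neuron $j$ satisfies

$$E(s')-E(s)\le-\tfrac12(1-\gamma)\,d_j\,|s_j'-s_j|^2 .$$

The network is stable. From any initial state and in any update order, the number of state changes is at most

$$\frac{8N\|W\|}{(1-\gamma)\,\delta^2\min_jd_j}.$$

The unused margin $1-\gamma$ can absorb further errors in the weights.

**Corollary 1:** Let $W$ satisfy the assumptions of Theorem 1. Let $R$ have a purely imaginary diagonal and satisfy

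$$|r_{jj}|\cos\frac\pi K+\sum_{l\ne j}|r_{jl}|<(1-\gamma)\,d_j\sin\frac\pi K\qquad\text{for all }j.$$

Then the network with weights $W+R$ is stable, and each of its state changes lowers $E$.

Both statements are proved in Appendix A.

For Hermitian weights, $\gamma=0$ and $E=E_0$. This is the theorem of [2] with the positive diagonal called for by [3]. Applying Corollary 1 to $H$, with $R=A$, recovers (1).

The condition $\gamma<1$ places no restriction on the off-diagonal part of $H$, and it has no explicit dependence on the network size. For $1<p<\infty$, Hölder's inequality gives $S\le2p\|B\|_p$, where $\|B\|_p=(\sum|\lambda_j|^p)^{1/p}$. Hence

$$\|B\|_p<\frac{\pi}{\kappa(2p+25)}$$

ensures stability for every $N$. Likewise, if $B$ has rank $r\ge1$, then $S\le2\rho(1+\ln r)$.

As an example, let all self-couplings equal $d$. Let $a_{1l}=-a_{l1}=(N-1)^{-1/2}$ for $l>1$, with all other entries of $A$ zero. Condition (1) requires $d>\sqrt{N-1}/\sin(\pi/K)$, whereas Theorem 1 requires only $d>27\kappa/\pi$.

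## IV. ASYMMETRY TOLERANCE ESTIMATION

We next ask how much asymmetry a criterion based on the spectrum could tolerate at best. The answer matches the leading term of (6) for each spectrum separately.

**Theorem 2:** Let $K\ge2$, let $\lambda_1\ge\dots\ge\lambda_N$ be any real numbers, and define $S$ and $\rho$ by (4).

(a) Suppose that
$$\frac\kappa\pi\big(S-(15+4\ln K)\rho\big)>1.$$
Then some $N$-neuron network with positive self-couplings has an asymmetry matrix with exactly these eigenvalues and has no fixed point.

(b) There is a constant $C_K$, depending only on $K$, with the following property. If $\frac\kappa\pi(S-C_K\rho)>1$, then some $N$-neuron network with $D=I$ and these eigenvalues has an initial state from which no sequence of updates reaches a fixed point.

The proof is given in Appendix B. In both parts, convergence fails under every schedule, including the random one of [2].

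To interpret the result, prescribe the eigenvalues $i\alpha_j$ of $A$, with $\alpha_1\ge\dots\ge\alpha_N$. Let $d_{\rm c}\ge0$ be the least number such that all these networks are stable when their self-couplings have a common value $d>d_{\rm c}$. Scaling $W$ by a positive number does not affect (2), so Theorems 1 and 2(b) give

$$d_{\rm c}=\frac\kappa\pi\sum_{j\le N/2}\frac{\alpha_j-\alpha_{N+1-j}}j+O_K\Big(\max_j|\alpha_j|\Big),\tag{7}$$

uniformly in $N$ and in the spectrum. For fixed $K$, this is asymptotically exact whenever $S/\rho\to\infty$.

An error term of this order is unavoidable for $K\ge3$. Indeed, $W=(1+i\lambda)I$ has $S=0$, yet it has no fixed point when $|\lambda|>\tan(\pi/K)$.

Table I lists some values of $\kappa$. For large $K$, $\kappa\approx0.23K$, so finer phase resolution reduces the tolerance to asymmetry.

**TABLE I. The constant in the stability threshold**

| resolution factor $K$ | 2, 3, 4 | 5 | 6 | 8 | 16 |
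|---|---|---|---|---|---|
| a maximizing $k$ | 1 | 2 | 2 | 3 | 6 |
| $\kappa$ | 1 | 1.309 | 1.5 | 1.943 | 3.738 |

The same construction shows that comparing work with cost is the right test for an individual matrix as well. A *Hermitian extension* of a network is obtained by appending any number of uncoupled neurons with real positive diagonal weights, and then adding any Hermitian matrix with zero diagonal.

**Theorem 3:** Let $W$ have a real positive diagonal, and let $\Gamma$ be the supremum of $2\Omega/Q$ over nonempty closed asynchronous walks. If $\Gamma<1$, every Hermitian extension is stable. If $\Gamma>1$, some Hermitian extension has no fixed point.

This statement, also proved in Appendix B, is analogous to the passivity criterion for coupled stability in control theory [12].

## V. CONCLUSIONS

For networks with positive self-couplings, the Hermitian assumption of [2] can be replaced by one inequality on the spectrum of the asymmetry. The resulting energy decreases at every state change and bounds the number of such changes. The leading term of the criterion cannot be improved, even if only the existence of a fixed point is required.

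The threshold (7) is a worst case over the eigenvectors and the Hermitian couplings, so a particular memory may be stable with less self-coupling. The coefficients of $\rho$ have not been optimized.

## APPENDIX A
## PROOF OF ENERGY DECREASE FOR NON-HERMITIAN WEIGHTS (SEE THEOREM 1)

Fix a maximizer $k$ in (5) and put $\theta=\pi k/K$. We first record that

$$\delta^2l\le|z^l-1|^2\le\kappa\delta^2l\quad(0\le l\le K/2),\qquad\theta\ge\frac\pi4,\qquad\frac1\delta\le\frac{\pi\kappa}4.\tag{8}$$

The function $f(y)=\sin^2y/y$ increases strictly on $(0,\pi/4]$ to the value $2/\pi$. By concavity of $\sin^2$, it is at least $2/\pi$ on $[\pi/4,\pi/2]$. This gives the first inequality for $K\ge4$, and that inequality is trivial for $K\le3$. The second follows from the definition of $\kappa$. Some multiple of $\pi/K$ lies in $[\pi/4,\pi/2]$, so $f(\theta)\ge2/\pi$ and $\theta\ge\pi/4$. Finally, $k\delta\le2\theta$ gives $\kappa\delta=4\sin^2\theta/(k\delta)\ge2f(\theta)\ge4/\pi$.

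**Lemma 1:** If the self-couplings are positive, every closed walk, asynchronous or not, satisfies $2\Omega\le\gamma Q$.

*Proof.* We may assume $Q>0$.

*Step 1: A periodic curve.* Join the points $D^{1/2}s^t$ by segments, and traverse segment $t$ at constant speed in time $(\Delta^t)^*D\Delta^t$. This defines a curve $x(\tau)$ of period $Q$. Write $\langle\cdot\rangle$ for the average over a period, and put

$$q_j=Q^{-1}\sum_td_j|\Delta^t_j|^2,\qquad\text{so that}\quad\sum_jq_j=1.$$

Every nonzero $|\Delta_j^t|$ is at least $\delta$. Hence

$$|x_j|\le\sqrt{d_j},\qquad\langle|x_j'|\rangle\le\frac{q_j}{\delta\sqrt{d_j}}.\tag{9}$$

Let $m_j(\tau)$ start at zero and increase linearly by $d_j|\Delta_j^t|^2$ along segment $t$, so that $\sum_jm_j(\tau)=\tau$. For $\tau\le\tau'$,

$$|x_j(\tau')-x_j(\tau)|^2\le\kappa\,\big(m_j(\tau')-m_j(\tau)\big).$$

At vertices this follows from (8) and the triangle inequality for distance counted in sectors. It extends to points on different segments, because the left side is convex and the right side is affine there. On a single segment it follows from $\kappa\ge1$. Summing over $j$, or averaging over $\tau$, gives for $t\ge0$

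$$\|x(\tau+t)-x(\tau)\|^2\le\kappa t,\qquad\psi_j(t):=\langle|x_j(\cdot+t)-x_j|^2\rangle\le\min(\kappa q_jt,\,4d_j).\tag{10}$$

Expand $x(\tau)=\sum_\omega c_\omega e^{i\omega\tau}$ over $\omega\in(2\pi/Q)\mathbb Z$. The coefficients are $O(\omega^{-2})$. Since $\operatorname{Re}\Delta^*A\Delta=0$, Parseval's identity yields

$$\frac\Omega Q=\langle\operatorname{Re}(x')^*iBx\rangle=\operatorname{tr}BM,\qquad M=\sum_\omega\omega\,c_\omega c_\omega^*.\tag{11}$$

By (9), we also have $|\operatorname{tr}M|=|\langle x^*x'\rangle|\le1/\delta$.

*Step 2: A frequency cutoff for each neuron.* We claim that every orthogonal projector $P$ of rank $r\ge1$ satisfies

$$|\operatorname{tr}PM|\le\frac\kappa{2\pi}\Big(10+\sum_{l=1}^r\frac1l\Big).\tag{12}$$

Reversing the walk changes the sign of $M$, so an upper bound suffices. Put $p_j=P_{jj}$ and $v_\omega=Pc_\omega$. Then $\sum_jp_j=r$, and

$$\operatorname{tr}PM\le\sum_{\omega>0}\omega\|v_\omega\|^2=\sum_j\sum_{\omega>0}\omega\big(2\operatorname{Re}\bar v_{\omega j}c_{\omega j}-|v_{\omega j}|^2\big).$$

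Indices with $p_j=0$ contribute nothing and are omitted. The bracket is at most $|c_{\omega j}|^2$. It is also at most $2\operatorname{Re}\bar v_{\omega j}c_{\omega j}$. We combine these bounds with weights $\phi(u_j\omega)$ and $1-\phi(u_j\omega)$, where

$$\phi(y)=\int_0^1e^{-a|y|}\,da=\frac{1-e^{-|y|}}{|y|},\qquad u_j=\frac{\kappa\delta^2d_j}{4\pi^2p_j}.$$

This gives $\operatorname{tr}PM\le\sum_j(F_j+G_j)$, with

$$F_j=\sum_{\omega>0}\omega\,\phi(u_j\omega)|c_{\omega j}|^2,\qquad G_j=2\operatorname{Re}\sum_{\omega>0}\omega\big(1-\phi(u_j\omega)\big)\bar v_{\omega j}c_{\omega j}.$$

*Step 3: Low frequencies.* Write $2F_j=\sum_\omega(\omega+|\omega|)\phi(u_j\omega)|c_{\omega j}|^2$.

The multiplier $\phi(u_j\omega)$ acts by convolution with a mixture of Cauchy probability densities. It therefore turns $x_j$ into a function $\tilde x_j$ with $|\tilde x_j|\le\sqrt{d_j}$. By (9),

$$\sum_\omega\omega\,\phi(u_j\omega)|c_{\omega j}|^2=\big\langle\overline{\tilde x_j}\,(-ix_j')\big\rangle\le q_j/\delta.$$

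For the other part, use

$$|\omega|\phi(u\omega)=\frac1\pi\int_0^\infty\frac{2(1-\cos\omega t)}{u^2+t^2}\,dt.$$

Splitting the integral at $t=100ru_j$ and applying (10), we obtain

$$\sum_\omega|\omega|\phi(u_j\omega)|c_{\omega j}|^2=\frac1\pi\int_0^\infty\frac{\psi_j(t)\,dt}{u_j^2+t^2}\le\frac1\pi\Big(\frac{\kappa q_j}2\ln(1+10^4r^2)+\frac{4d_j}{100ru_j}\Big).$$

Summation over $j$, together with (8), gives

$$\sum_jF_j\le\frac\kappa{2\pi}\Big(\frac{\pi^2}4+\frac12\ln(1+10^4r^2)+\frac{\pi^4}{100}\Big)\le\frac\kappa{2\pi}(\ln r+8.1).\tag{13}$$

*Step 4: High frequencies.* We use the classical kernel estimate for analytic parts of Hölder functions [13]. For $a>0$, the Fourier transform of $1/(2\pi(a-it)^2)$ equals $\omega e^{-a\omega}$ for $\omega>0$ and vanishes otherwise. Thus (10) implies

$$\Big\|\sum_{\omega>0}\omega e^{-a\omega}c_\omega e^{i\omega\tau}\Big\|=\Big\|\int_{\mathbb R}\frac{x(\tau-t)-x(\tau)}{2\pi(a-it)^2}\,dt\Big\|\le\frac1{2\pi}\int_{\mathbb R}\frac{\sqrt{\kappa|t|}}{a^2+t^2}\,dt=\sqrt{\frac\kappa{2a}}.$$

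Let $y_u(\tau)=\sum_{\omega>0}(1-\phi(u\omega))c_\omega e^{i\omega\tau}$. For $\omega>0$ we have $1-\phi(u\omega)=\int_0^u(1-a/u)\,\omega e^{-a\omega}da$. Consequently,

$$\|y_u(\tau)\|\le\tfrac43\sqrt{\kappa u/2}\le\sqrt{\kappa u}.$$

Since $|(Py)_j|\le\sqrt{p_j}\,\|y\|$, Parseval's identity and (9) give

$$G_j=2\operatorname{Re}\big\langle\overline{(Py_{u_j})_j}\,(-ix_j')\big\rangle\le2\sqrt{\kappa p_ju_j}\,\frac{q_j}{\delta\sqrt{d_j}}=\frac{\kappa q_j}\pi.$$

With (13), this yields $\operatorname{tr}PM\le\frac\kappa{2\pi}(\ln r+10.1)$. The inequality $\sum_{l\le r}1/l\ge\ln r+\frac12$ now proves (12).

*Step 5: Summation over the spectrum.* Let $m=\lfloor N/2\rfloor$ and $\mu=\lambda_{m+1}$. For $r\le m$, put $a_r=\lambda_r-\mu$ and $b_r=\mu-\lambda_{N+1-r}$, and set $a_{m+1}=b_{m+1}=0$. Both sequences are nonincreasing. If $P_r^+$ and $P_r^-$ project onto the first and last $r$ eigenvectors of $B$, then

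$$B=\mu I+\sum_{r\le m}(a_r-a_{r+1})P_r^+-\sum_{r\le m}(b_r-b_{r+1})P_r^-.$$

Apply (12) and sum by parts. Since $a_1+b_1\le2\rho$,

$$2\operatorname{tr}BM\le\frac{2\rho}\delta+\frac\kappa\pi(S+20\rho)\le\gamma,$$

where the last step uses (8) and $\pi^2/2<5$. By (11), the lemma follows. ∎

*Proof of Theorem 1.* Close a walk from $s$ to $\tilde s$ by the single step $s-\tilde s$, if necessary. This step costs at most $4\operatorname{tr}D$. Its work is $\operatorname{Re}s^*A\tilde s$, which has modulus at most $N\|A\|$. Lemma 1 therefore gives

$$0\le V(s)\le2\operatorname{tr}D+N\|A\|\le3N\|W\|.$$

Also $|E_0|\le N\|W\|/2$, so the values of $E$ lie in an interval of length $4N\|W\|$.

Consider any change $s\to s'$ of neuron $j$. Prefixing it to the walks starting at $s'$ shows that

$$V(s)\ge\operatorname{Re}\Delta^*As-\tfrac\gamma2d_j|\Delta_j|^2+V(s').$$

Combined with (3), this gives

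$$E(s')-E(s)\le-g-\tfrac12(1-\gamma)d_j|\Delta_j|^2.\tag{14}$$

An update that changes the state has $g\ge0$ and $|\Delta_j|\ge\delta$. All assertions follow. ∎

*Proof of Corollary 1.* An update under $W+R$ has $-g\le\operatorname{Re}\Delta^*Rs$, where $g$ is the gain under $W$. Let $s_j'=z^ls_j\ne s_j$. The diagonal entry of $R$ contributes at most

$$|r_{jj}|\,|\sin(2\pi l/K)|\le\tfrac12|r_{jj}|\,|\Delta_j|^2\cot(\pi/K).$$

The other entries contribute at most $\delta^{-1}|\Delta_j|^2\sum_{j'\ne j}|r_{jj'}|$. By hypothesis, the right side of (14) is negative. ∎

## APPENDIX B
## CONSTRUCTION OF UNSTABLE NETWORKS (SEE THEOREMS 2 AND 3)

We first find a closed walk with large work and then choose Hermitian couplings that enforce it.

The *sweep* on $n$ neurons starts at $(1,\dots,1)$. Neuron 1 advances $k$ times by one sector, then neuron 2 does the same, and so on up to neuron $n$. After $K$ such passes the walk is closed.

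Put $\zeta=z^k=e^{2i\theta}$. Extend vectors to all integer indices by $s_{j-n}=\zeta s_j$, and define the unitary shift $(Js)_j=s_{j-1}$. Each successive group of $k$ steps of the sweep is the image under $J$ of the preceding group.

**Lemma 2:** Let $1\le m\le N/2$ and $n=2m$, and let $S_m$ be the sum of the first $m$ terms of $S$. There is a Hermitian matrix $B'$ commuting with $J$, with eigenvalues $\lambda_j,\lambda_{N+1-j}$ for $j\le m$, such that for $A=iB'$ and $D=I$ the sweep satisfies

$$2\Omega/Q\ge\frac\kappa\pi(S_m-13\rho).$$

*Proof.* Each pass has cost $nk\delta^2$ and work $\operatorname{tr}B'G$, where $G$ is the Hermitian part of $i\sum_ts^t(\Delta^t)^*$, summed over one pass. For $j<l$,

$$G_{jl}=\overline{G_{lj}}=i(1-\zeta)=2e^{i\theta}\sin\theta,\qquad G_{jj}=k\sin(2\pi/K).$$

For $l=0,\dots,n-1$, let $\eta_l=(\theta+\pi l)/n$ and $\xi=e^{-2i\eta_l}$. The vectors $(\xi^j)_{j=1}^n$ form an orthogonal eigenbasis of $J$. They are also eigenvectors of $G$, with eigenvalues

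$$k\sin\frac{2\pi}K+2e^{i\theta}\sin\theta\sum_{j=1}^{n-1}\xi^j=2\sin^2\theta\cot\eta_l+g_0.$$

Here $g_0=k\sin(2\pi/K)-\sin2\theta$ satisfies $|g_0|\le k\delta$.

Define $B'$ in this basis by assigning $\lambda_j$ to $l=j-1$ and $\lambda_{N+1-j}$ to $l=n-j$. Put $\beta=\theta/\pi\in[\frac14,\frac12]$. Since $4\sin^2\theta=\kappa k\delta^2$,

$$\frac{2\Omega}Q\ge\frac\kappa n\sum_{j\le m}\Big(\lambda_j\cot\frac{\pi(j-1+\beta)}n-\lambda_{N+1-j}\cot\frac{\pi(j-\beta)}n\Big)-\frac{2\rho}\delta.$$

We count the losses in units of $\kappa\rho/\pi$. On $(0,\pi/2]$ we have $|\cot y-1/y|\le2/\pi$, so replacing each cotangent by the reciprocal of its argument loses at most 2. Replacing the resulting denominators $j-1+\beta$ and $j-\beta$ by $j$ loses at most $1/\beta+1/(1-\beta)\le6$, by comparison with telescoping sums. By (8), the last term loses at most 5. ∎

Below, a *form* is a function of the state equal to $-\frac12s^*Hs$ plus a constant, with $H$ Hermitian. Since $|s_j|=1$, the diagonal of $H$ can be prescribed freely without changing the form.

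**Lemma 3:** Let $A$ and a positive diagonal $D$ be given on $n$ neurons. Suppose a closed walk of length $T\ge4$ has $2\Omega>Q$, each of its steps moves one neuron by one sector, and no step reverses the cyclically preceding one. Then there is a network of $n+T+1$ neurons, with skew-Hermitian part $A\oplus0$ and self-couplings $D\oplus0$, in which every state admits a change of positive gain.

*Proof.* Append a reference neuron with state $o$, and clock neurons with states $c_t$, where $t$ is taken modulo $T$. Put

$$\sigma=\bar os,\qquad b_t=\frac{\bar oc_t-1}{z-1}.$$

If $f$ and $f'$ are complex-affine functions of $(\sigma,b)$, then $of$ and $of'$ are linear in the network state. Hence $\operatorname{Re}\bar ff'$ is a form. In particular,

$$U_1=\sum_t|b_t-\tfrac12|^2$$

is a form. Its $t$th term is minimal exactly when $b_t\in\{0,1\}$. For binary $b$, each of the following expressions also agrees with a form, which we fix:

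$$\begin{aligned}
U_2&=-\sum_tb_t+\sum_tb_tb_{t+1}+2\sum_{\{t,u\}\text{ nonadjacent}}b_tb_u,\\
U_3&=\sum_tb_t\|\sigma-s^t\|^2-\delta^2\sum_tb_tb_{t+1},\\
U_4&=\sum_t\big(b_t\ell_t(\sigma)+\mu_tb_t+\nu_tb_tb_{t+1}\big).
\end{aligned}$$

Here the $\ell_t$ are real-linear functionals and $\mu_t,\nu_t$ are real. For $U_3$ we used $\|\sigma-s^t\|^2=2n-2\operatorname{Re}(s^t)^*\sigma$.

Identify a binary $b$ with its support, and consider the values of $(b,\sigma)$ given by

$$X_t=(\{t\},s^t),\qquad Y_t=(\{t,t+1\},s^t),\qquad Z_t=(\{t,t+1\},s^{t+1}).$$

At all of them, $U_1$ is minimal, $U_2=-1$, and $U_3=0$.

The values of $U_4$ there can be prescribed arbitrarily. Indeed, $\Delta^{t-1}$ and $\Delta^t$ are linearly independent over $\mathbb R$, because there are no reversals. Choose $\ell_t(\Delta^{t-1})=0$. Then $U_4(Z_t)-U_4(Y_t)=\ell_t(\Delta^t)$ is free. After that, $\mu_t$ sets $U_4(X_t)$, and $\nu_t$ sets $U_4(Y_t)$.

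Take

$$E_0=L_1U_1+L_2U_2+L_3U_3+U_4+\text{const}.$$

By (3), the gains of the $3T$ changes $X_t\to Y_t\to Z_t\to X_{t+1}$ sum to $\Omega-Q/2>0$. Choose $U_4$ to make them all equal, and hence positive. Every other state falls into one of three cases.

1. Some $b_t$ is not binary. Setting it to zero lowers $U_1$.
2. The vector $b$ is binary, and its support is empty or contains a nonadjacent pair. Adding an element, or removing one member of that pair, respectively, lowers $U_2$ and preserves $U_1$.
3. The support is $\{t\}$ or $\{t,t+1\}$. For this $b$, the function $U_3$ is a sum of functions of the individual $\sigma_j$. Its only minimizers are $s^t$ for the first support, and $s^t,s^{t+1}$ for the second. Changing one $\sigma_j$ therefore lowers $U_3$ and preserves $U_1$ and $U_2$.

The state space is finite. Choosing $L_3$, then $L_2$, then $L_1$ sufficiently large makes the indicated gains positive. ∎

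The conclusion of Lemma 3 consists of finitely many strict inequalities, so it survives small perturbations of the weights.

*Proof of Theorem 2(a).* Let $m=\lfloor N/(2K^2)\rfloor$. If $m=0$, then $S\le(2+4\ln K)\rho$, contrary to the hypothesis. Thus $m\ge1$, and

$$S-S_m\le2\rho\ln\frac N{2m}\le2\rho\ln(2K^2)\le(2+4\ln K)\rho.$$

Lemma 2 gives $2\Omega>Q$ for the sweep on $n=2m$ neurons. Lemma 3 applies with $T=Kkn$ and uses

$$n+T+1\le2m+K^2m+1\le N$$

neurons. Append uncoupled neurons to reach $N$.

Assign the $N-n$ unused eigenvalues to the $N-n$ added neurons. Give the neuron assigned $\lambda$ the diagonal weight $\varepsilon(1+i\lambda)$. For every $\varepsilon>0$, the self-couplings are positive and the asymmetry matrix has the required spectrum. For small $\varepsilon$ there is no fixed point. ∎

*Proof of Theorem 3.* Steps of appended neurons do no work, and $\Gamma\ge0$ by reversal of walks. Thus, if $\Gamma<1$, every nonempty closed asynchronous walk of an extension has $2\Omega<Q$. Summing (3) along a cycle of updates would give $2\Omega\ge Q$. There is no such cycle, so the extension is stable.

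If $\Gamma>1$, take a closed asynchronous walk with $2\Omega>Q$. Split each step into one-sector steps along a shortest arc. This preserves $\Omega$, because $A$ has zero diagonal, and by (8) it does not increase $Q$. Delete consecutive mutually reverse steps, whose work cancels. Repeat the walk if its length is below four. Now apply Lemma 3 and give the added neurons small positive diagonal weights. ∎

*Proof of Theorem 2(b).* Clock neurons with unit self-couplings would add to the cost. We therefore modify the sweep so that it needs no clock.

Take $m=\lfloor N/2\rfloor$, $n=2m$, and $A=iB'$ from Lemma 2. If $N$ is odd, leave the last neuron uncoupled, with weight $1+i\lambda_{m+1}$. Since $S\le2\rho(1+\ln N)$, a large $C_K$ ensures that $n>2^{k+2}$.

Call a position $x$, taken modulo $n$, a *wall* if $s_{x-1}=zs_x$. Consider states with $k$ walls, at $2^{j+1}+y_j$ for $j=1,\dots,k$, and with $s_{x-1}=s_x$ elsewhere. Start from $y=0$ and $s_n=1$. Advance walls $1,\dots,k$ by one position each, in this order, and repeat. Each step multiplies one neuron by $z$, and $s^{t+k}=Js^t$. The resulting periodic walk is characterized by

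$$y_j-y_l\in\{0,1\}\qquad\text{for all }j<l.\tag{15}$$

The work $a_t$ of step $t$ has period $k$. Let $\hat a$ be its mean.

To estimate $\hat a$, join the first $k$ steps of this walk to the first $k$ steps of the sweep by segments between corresponding endpoints. This gives a closed polygon of perimeter $O_K(1)$. The work around a closed polygon is translation invariant, so here it is $O_K(\rho)$. The two joining segments cancel, because $J$ is unitary and commutes with $A$. Lemma 2 yields

$$2\hat a/\delta^2\ge\frac\kappa\pi(S-13\rho)-O_K(\rho)>1$$

when $C_K$ is large enough.

We now confine the network to this walk. Put

$$U_1=\sum_{x=1}^n\big|s_{x-1}-\tfrac12(1+z)s_x\big|^2\quad(K\ge3),\qquad U_1=\sum_{x=1}^n|s_{x-1}-s_x|^2\quad(K=2).$$

For $K\ge3$, a term is minimal exactly when $s_{x-1}/s_x\in\{1,z\}$, and changing one neuron preserves the product of its two adjacent ratios. For $K=2$, $U_1$ is proportional to the number of walls. In either case $U_1$ is constant on the walk. Moreover, a one-neuron change from the walk either raises $U_1$, or preserves it and moves one wall by one position. After such a move, all $|y_j-y_l|$ are at most 2.

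Let $u_x=(s_{x-1}-s_x)/(z-1)$. In the wall states, this equals $s_x$ at a wall and zero elsewhere. For $j<l$ and $e\in\{0,1\}$, define the form

$$\chi_{j,l,e}=\operatorname{Re}\Big(z^{j-l}\sum_{x=1}^n\bar u_xu_{x-r}\Big),\qquad r=2^{l+1}-2^{j+1}-e.$$

The differences $2^{l+1}-2^{j+1}$ are distinct multiples of four, and $n>2^{k+2}$. Hence, when the offsets $y$ differ by at most 2, only walls $j$ and $l$ can be at distance $r$. On such states, $\chi_{j,l,e}$ is the indicator of $y_j-y_l=e$. By (15), the form

$$U_2=-\sum_{j<l}(\chi_{j,l,0}+\chi_{j,l,1})$$

is constant on the walk and increases under every wall move that leaves it.

On the walk, $\chi_{j,j+1,1}$ is the indicator of $t\equiv j\pmod k$. Therefore the form

$$U_3=\sum_{j=1}^{k-1}\chi_{j,j+1,1}\sum_{t=0}^{j-1}(a_t-\hat a)$$

increases by $a_t-\hat a$ at step $t$.

Take $E_0=L_1U_1+L_2U_2+U_3+\text{const}$ and $D=I$, choosing first $L_2$ and then $L_1$ large. By (3), every change that leaves the walk has negative gain, while every forward step has gain $\hat a-\delta^2/2>0$. Thus no update leaves the walk, and none of its states is a fixed point. ∎
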